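# Chance Moves Raise the Branching Factor of Optimal Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic two-player game with $K$ actions and $H$ rounds, randomized pruning finds a near-optimal first action with about $\lambda_K^H$ simulator calls, where $\lambda_K=(K-1+\sqrt{K^2+14K+1})/4$. This base is optimal. We show that no planner can keep it when transitions are random, even if the best action has value $1-o(1)$ and all others have value $0$. The base is strictly larger whenever the number $B$ of successors satisfies $B\sqrt K>\lambda_K$, which includes binary moves with fair coins. For large $K$ and $B$, it rises from $K/2+3/2-o(1)$ to at least $K/2+9/4-o(1)$. Thus no dependence on the accuracy or on the root gap can absorb the cost of chance.

## 1 Introduction

A Monte-Carlo planner calls a simulator in order to recommend an action at a state $s_1$. In the fixed-confidence setting, its recommendation must be $\varepsilon$-optimal with probability at least $1-\delta$. The number of calls is exponential in the horizon $H$. Its base, the *effective branching factor*, determines how deep a given budget can search.

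The search tree branches on $K$ actions and on up to $B$ random successors. For Markov Decision Processes (MDPs), Jonsson et al. [1] obtain bounds of order $(BK)^H$, divided by squared sub-optimality gaps. Their algorithm, MDP-GapE, carries a method for deterministic games [9] over to random transitions. A planner can sample successors instead of enumerating them, however, and this raises a basic question: **at a fixed accuracy, does randomness have to increase the effective branching factor at all?**

There is a reason to think that it does not. Maxima, minima and averages never enlarge differences between values. A hard instance that spends a fixed fraction of its gap on noise in every round therefore ends with an exponentially small gap, and proves nothing at fixed $\varepsilon$. We show that for two-player games the answer is nevertheless yes.

**Related work.** For deterministic games, the analysis of alpha-beta pruning goes back to Knuth and Moore [4]. Snir [5] showed that randomization helps, and Saks and Wigderson [6] proved that the optimal base for uniform trees is $\lambda_K$. Santha [7] extended their lower bound to algorithms that may err. General read-once formulas are treated in [8].

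With chance moves, Ballard's \*-minimax [10] prunes the full tree. Sparse Sampling [2, 3] samples successors, and Lanctot et al. [11] combine the two ideas. Adaptive and multilevel estimators improve on Sparse Sampling for MDPs [12, 13, 14] and for regularized games [15]. Games with chance have also been studied in the quantum query model [16, 17]. We know of no earlier lower bound with a base above $\lambda_K$ at fixed accuracy. Table 1 summarizes the comparison.

*Table 1: Effective branching factor of two-player planning at fixed accuracy.*

| Result | Successors | Base |
|---|---|---|
| Randomized pruning [6, 7] | $B=1$ | $=\lambda_K$ |
| Sparse Sampling [2, 3], counted as in [1] | any $B$ | $\le BK$ |
| Inherited from deterministic games | any $B$ | $\ge\lambda_K$ |
| **Theorem 2** | $B>\lambda_K/\sqrt K$ | $>\lambda_K$ |
| **Theorem 3**, as $K\to\infty$ | $B\ge K(K+42)/4$ | $\ge\lambda_K+3/4-o(1)$ |

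**Contributions.** Our lower bounds apply to every adaptive randomized algorithm, even one that knows the transitions and may read any terminal payoff. The hard games use two devices.

- *Traps* are rare chance outcomes that make a won position look lost. A search examines many lines of play, so it meets traps far more often than a player does.
- *Tokens* let the winning player escape from a limited number of traps. They keep the root gap close to one, while each token weakens the lower bound by only a constant factor.

The first device exploits the familiar mismatch between a game and a sampled deterministic version of it [18]. Our analysis starts from the hard distribution of [6], and follows a random critical path as in [21]. The idea of answering queries while postponing knowledge of a hidden bit comes from composition theorems in query complexity [19, 20].

## 2 Learning Framework and Notation

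A game has $H$ rounds. Max moves in odd rounds and Min in even rounds. The mover chooses one of $K\ge2$ actions. The next state is then drawn from a distribution with at most $B$ support points, and both players see it. After round $H$, Max receives a reward in $[0,1]$. We write $Q^\star(s_1,a)$ for the minimax value of the first action $a$, and $[n]=\{1,\dots,n\}$.

**$(\varepsilon,\delta)$-correct planning.** A call to the generative model specifies a round, a state and an action. It returns a next state and, in round $H$, a reward. An algorithm is $(\varepsilon,\delta)$-correct if, in every game, its output $\hat a$ satisfies
$$\mathbb P\Big(Q^\star(s_1,\hat a)\ge\max_aQ^\star(s_1,a)-\varepsilon\Big)\ge1-\delta .$$
Let $n_H(K,B,\varepsilon,\delta)$ be the smallest worst-case expected number of calls of such an algorithm, and define
$$\Lambda(K,B)=\inf_{0<\varepsilon<1,\ 0<\delta<1/2}\ \liminf_{H\to\infty}\ n_H(K,B,\varepsilon,\delta)^{1/H}.$$
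A lower bound on $\Lambda$ thus holds at every nontrivial accuracy and confidence. Note that $\Lambda$ is non-decreasing in $B$.

**A baseline.** The next lemma collects consequences of [6, 7], proved in Appendix E.

**Lemma 1.** *(i) $\Lambda(K,1)=\lambda_K$.*

*(ii) Let $B$ be arbitrary and let rewards lie in $\{0,1\}$. Suppose that one root action has value at least $1-\delta K^{-H/2}$ and the others have value $0$. Then $O_K(H\lambda_K^H)$ expected calls suffice to find that action with probability $1-\delta$.*

**Structure of the pruning recursion.** For a positive vector $c=(c_0,c_1)$, let $c_{\min}$ and $c_{\max}$ be its smaller and larger entries. Define the linear maps
$$\mathsf O_kc=\Big(kc_0,\ c_1+\tfrac{k-1}2c_0\Big),\qquad \mathsf A_kc=\Big(c_0+\tfrac{k-1}2c_1,\ kc_1\Big).$$
If evaluating a child of value $b$ costs $c_b$, these give the worst-case expected costs of a Max node and of a Min node whose $k$ children are examined in random order.

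Write $\mathsf O=\mathsf O_K$, $\mathsf A=\mathsf A_K$ and $\lambda=\lambda_K$. Then $\lambda^2=\frac{K-1}2\lambda+K$ and $\sqrt K<\lambda<K$. The positive matrix $\mathsf{AO}$ has Perron eigenvalue $\lambda^2$, right eigenvector $u=(\lambda,K)$ and left eigenvector $(\lambda,1)$. Hence, for every $w\in\mathbb R^2$,
$$\lambda^{-2k}(\mathsf{AO})^kw\ \longrightarrow\ \frac{\lambda w_0+w_1}{\lambda^2+K}\,u\qquad(k\to\infty).\tag{1}$$

## 3 The Token Game

We construct a distribution over games. States are histories, and every action is followed by a fair $B$-sided die. Only the terminal payoffs are unknown to the planner. All labels, pointers and traps below are drawn once, as part of the instance.

The parameters are an integer $i\ge1$ and odd integers $j,d\ge1$. Set
$$m=2i+j-2,\qquad D=m+d,\qquad q=B^{-j},\qquad \xi=K^iq,\qquad\theta=\xi(1-\xi).$$
The game is a sequence of blocks of $D$ rounds. Each block has a label $\sigma\in\{0,1\}$ and consists of an upper tree followed by lower trees.

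**Pointer labelling.** In an alternating $K$-ary tree, let every internal node independently point to one child, uniformly unless stated otherwise. The root is given a label. The child pointed to inherits its parent's label. The other children get label $0$ under a Max node and label $1$ under a Min node.

Every label is then the minimax value of the leaf labels below it. From label $1$, Max can keep the play on label $1$. From label $0$, Min can keep it on label $0$.

**The upper tree.** This tree has depth $m$, with Min at the root. Let $x^\sigma$ be its leaf labels when the root has label $\sigma$. For the same pointers, $x^0$ and $x^1$ differ only at the leaf $J$ reached by following pointers from the root.

Let $\mathcal C_\sigma$ be the set of leaves whose entire path is labelled $\sigma$ when the root is. The sizes of these sets are
$$M_1=K^{(m+1)/2},\qquad M_0=K^{(m-1)/2}.$$
Pointers at Min nodes labelled $1$, and at Max nodes labelled $0$, do not affect the labels. Therefore
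$$\text{given }x^\sigma,\text{ the leaf }J\text{ is uniform on }\mathcal C_\sigma.\tag{2}$$

**Traps.** Let $\Omega=[B]^j$. If $\sigma=0$, there are no traps. If $\sigma=1$, the paths to $\mathcal C_1$ pass through $K^i$ nodes of depth $2i-1$. For each of these nodes, independently choose a uniform leaf $v\in\mathcal C_1$ in its subtree and a uniform $\omega\in\Omega$. Declare $(v,\omega)$ a trap.

Given $x^1$, each element of $\mathcal C_1\times\Omega$ is a trap with probability $\rho=\xi/M_1$. Two distinct elements are both traps with probability at most $\rho^2$. Each leaf has at most one trap. Define
$$y(v,\omega)=\mathbf 1\{(v,\omega)\text{ is a trap}\},\qquad z(v,\omega)=x^\sigma_v-y(v,\omega).$$

**The lower trees.** Each pair $(v,\omega)$ has its own independent tree of depth $d$, with Max at the root and root label $z(v,\omega)$. Its *escape leaves* are those that can be reached when Max always plays action $1$.

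Put $\zeta_h=\frac12(26/27)^{(h-1)/2}$ for odd $h$. At a Max node of height $h$ on a path to an escape leaf, the pointer has weights
$$(0,1,\dots,1)\ \text{ if }h=1,\qquad(1-\zeta_{h-2},1,\dots,1)\ \text{ if }h\ge3.$$
This labelling assigns $0$ to all escape leaves. We then overwrite their labels with $y(v,\omega)$.

**Playing a block.** The first $m$ actions select $v$. The dice of rounds $2i-1,\dots,m$ of the block form $\omega$. The last $d$ actions select a leaf of the lower tree of $(v,\omega)$. The other dice have no effect on payoffs.

**Tokens.** For $t\in\mathbb Z$, define a random game $G_k(\sigma,t)$ with $k$ blocks and $t$ tokens.

- $G_0(\sigma,t)$ is a terminal position with payoff $\sigma\mathbf 1\{t\ge0\}$.
- $G_{k+1}(\sigma,t)$ begins with a block labelled $\sigma$. At each lower-tree leaf with label $b$, it continues with an independent copy of $G_k(b,t-1)$ if the leaf is an escape leaf, and of $G_k(b,t)$ otherwise.

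For horizon $H$, take $k=\lfloor(H-1)/D\rfloor$ and a uniform bit $\sigma$. At $s_1$, action $1$ leads to $G_k(\sigma,t)$ and action $2$ to an independent $G_k(1-\sigma,t)$. Other actions pay $0$. The first die and any leftover rounds have no effect on payoffs.

## 4 Analysis of the Token Game

### 4.1 Correctness

We first check that the label of the game determines its value.

**Lemma 2.** *Every realization of $G_k(0,t)$ has value $0$. If $q'>q$ and $t\ge q'k$, every realization of $G_k(1,t)$ has value at least $1-\exp(-2(q'-q)^2k)$.*

*Proof.* A block labelled $0$ has no traps, so Min can force a lower-tree leaf labelled $0$. Doing so in every block gives payoff $0$.

In a block labelled $1$, Max forces a leaf $v\in\mathcal C_1$. If $(v,\omega)$ is not a trap, Max then forces a lower-tree leaf labelled $1$, which is not an escape leaf. If it is a trap, Max plays action $1$ throughout the lower tree and reaches an escape leaf labelled $1$, spending one token.

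The node of depth $2i-1$ is chosen before any die in $\omega$ is thrown, and its subtree has exactly one trap. Whatever Min does, each block therefore costs a token with conditional probability at most $q$. The number of tokens spent is stochastically dominated by $\mathrm{Bin}(k,q)$, and Hoeffding's inequality applies. ∎

### 4.2 Sample Complexity

We measure how expensive it is to learn a hidden bit.

**Definition 1.** A *source* is a pair of distributions $(P_0,P_1)$ on a finite set of binary coordinates, together with a cost for reading each coordinate. The cost may depend on the answer. A *prober* reads distinct coordinates adaptively, possibly at random, and then stops.

A *proxy* answers these reads online, using private randomness. It learns $\sigma$ only if it decides to *ask*, which the prober does not observe. For both values of $\sigma$, its answers must have the law induced by $P_\sigma$.

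The source has *price* $c=(c_0,c_1)$ if it has a proxy such that, for every prober,
$$\mathbb E_\sigma[\text{cost}]\ge c_\sigma\,\mathbb P(\text{ask}),\qquad\sigma=0,1.$$

The probability of asking does not depend on $\sigma$. A price remains valid if it is lowered, and it scales with the costs. It suffices to check it on deterministic probers. The next two lemmas are proved in Appendix A.

**Lemma 3 (composition).** *Draw $x$ from an outer source. For each coordinate $a$, independently draw from an inner source with hidden bit $x_a$ and price $c^a$. Suppose the outer source has price $c$ when reading $x_a$ costs $c^a_{x_a}$. Then the source formed by all the inner coordinates has price $c$.*

**Lemma 4 (trees).** *(i) Give the leaves of the upper tree costs $g=(g_0,g_1)$, and let*
$$f=\mathsf A(\mathsf{OA})^{(m-1)/2}g.\tag{3}$$
*Any prober run on $x^\sigma$ pays at least $f_\sigma\mathbb P(\text{it reads }J)$ in expectation. This probability is the same for both values of $\sigma$.*

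*(ii) Give the non-escape leaves of a lower tree costs $c$, with $c_1\ge c_0/2$. They form a source of price $(1-\zeta_d)\mathsf O(\mathsf{AO})^{(d-1)/2}c$. If $d=1$, they also have price $\mathsf O_{K-1}c$.*

Reserving the escape leaves thus costs almost nothing when $d$ is large. The gain over deterministic games comes from the next lemma, proved in Appendix B.

**Lemma 5 (traps).** *Give the coordinates $z(v,\omega)$ costs $g$, and define $f$ by (3). Suppose that*
$$\xi\le\frac12\qquad\text{and}\qquad\frac{\xi f_0}{M_0g_0}+\frac{8\rho f_{\max}}{g_{\min}}\le1-\xi.\tag{4}$$
*Then the source $z$ has price $\big(f_0/(1-\theta),\ (1-\xi)f_1\big)$.*

Condition (4) says that traps are too rare for resampling to pay off. Combining the lemmas gives a general bound, proved in Appendix C.

**Theorem 1.** *Let $c$ and $g$ be positive vectors such that the non-escape leaves of a lower tree have price $g$ under costs $c$. Define $f$ by (3), assume (4), and set*
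$$\mu=\min\Big\{\frac{f_0}{(1-\theta)c_0},\ \frac{(1-\xi)f_1}{c_1}\Big\},\qquad Y=\max\Big\{1,\ \frac{2g_{\max}}{c_{\min}}\Big\}.$$
*For every $0<L<(\mu Y^{-q})^{1/D}$ there is an $\eta>0$ such that, for all large $H$ and a suitable $t$, the token game has the following properties.*

1. *One root action has value at least $1-e^{-\eta H}$, and the others have value $0$.*
2. *Any algorithm that finds this action with probability at least $1-\delta$ makes at least $(1-2\delta)L^H$ calls in expectation.*

*In particular, $\Lambda(K,B)\ge(\mu Y^{-q})^{1/D}$.*

On a logarithmic scale, traps gain an amount of order $K^iq$ per block, while tokens cost $q\log Y$. In Appendix D we arrange that $\log Y=O(i)$, which gives our main result.

**Theorem 2.** *Let $K,B\ge2$ satisfy $B\sqrt K>\lambda_K$. Then*
$$\Lambda(K,B)>\Lambda(K,1)=\lambda_K.$$
*More precisely, there is an $\eta=\eta(K,B)>0$ such that, for all large $H$, finding the best root action with probability $1-\delta$ requires $(1-2\delta)(\lambda_K+\eta)^H$ expected calls in the worst case. This holds for games with known transitions, payoffs in $\{0,1\}$ and root gap at least $1-e^{-\eta H}$.*

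The hypothesis holds whenever $B\ge\sqrt K$, and it holds for $B=2$ when $K\le10$. It says that a full strategy tree, which grows like $(B\sqrt K)^H$, outgrows deterministic search. By Lemma 1(ii), the gap $1-e^{-\eta H}$ is the largest possible, up to the constant in the exponent.

For small $K$, our parameters give a very small $\eta$. For large $K$, the increase is explicit.

**Theorem 3.** *As $K\to\infty$, uniformly over $B\ge K(K+42)/4$,*
$$\Lambda(K,B)\ge\frac K2+\frac94-o(1)=\lambda_K+\frac34-o(1).$$

Since $\lambda_{K+1}-\lambda_K\to1/2$, chance eventually costs more than giving both players an extra action in every position. Together, Theorems 2 and 3 give an absolute constant $c>0$ such that $\sup_B\Lambda(K,B)\ge\lambda_K+c$ for every $K\ge2$.

**Scaling in $\varepsilon$.** Consider discounted games with discount factor $\gamma$. Place our payoffs in the last round $H$ for which $\gamma^{H-1}\ge2\varepsilon$. Theorem 2 shows that planning requires
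$$\Omega\Big(\varepsilon^{-\log(\lambda_K+\eta)/\log(1/\gamma)}\Big)$$
calls. When $\lambda_K\gamma^2\ge1$, this exponent exceeds both the Monte-Carlo exponent $2$ and the exponent $\log\lambda_K/\log(1/\gamma)$ of fully deterministic games.

## 5 Conclusion

Random transitions make two-player planning exponentially harder in the horizon, even when the first decision is between an almost certain win and a certain loss. In particular, no combination of sampling and pruning can reduce all games with chance to deterministic games of the same shape with subexponential overhead.

We have not determined the exact value of $\Lambda(K,B)$, and the case $B\sqrt K\le\lambda_K$ remains open. The proof also needs both players: Min's choices multiply the traps, and Max's choices provide the escape. It gives no separation for single-agent MDPs.

## References

[1] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS, 2020.

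[2] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[3] M. Kearns, Y. Mansour, S. Singh. Fast planning in stochastic games. UAI, 2000.

[4] D. Knuth, R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.

[5] M. Snir. Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 1985.

[6] M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. FOCS, 1986.

[7] M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.

[8] S. Ben Daniel. The Saks-Wigderson exponent for read-once threshold formulas. arXiv:2609.31053.

[9] E. Kaufmann, W. Koolen. Monte-Carlo tree search by best arm identification. NeurIPS, 2017.

[10] B. Ballard. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 1983.

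[11] M. Lanctot, A. Saffidine, J. Veness, C. Archibald, M. Winands. Monte Carlo \*-minimax search. IJCAI, 2013.

[12] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. NeurIPS, 2016.

[13] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[14] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437.

[15] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. NeurIPS, 2019.

[16] M. Raat, M. Incerti-Medici, J. Wootton, E. van Nieuwenburg, D. Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511.

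[17] S. Senge. LAIF: Autoresearch for the rest of us, §10.24.2. arXiv:2612.01141.

[18] I. Frank, D. Basin. Search in games with incomplete information: A case study using Bridge card play. *Artificial Intelligence*, 1998.

[19] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. ICALP, 2019.

[20] S. Ben-David, E. Blais, M. Göös, G. Maystre. Randomised composition and small-bias minimax. FOCS, 2022.

[21] T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. STOC, 2003.

## A Prices of Trees

### A.1 Proof of Lemma 3

Answer the prober with independent inner proxies. When proxy $a$ asks, read $x_a$. Given $x$, the probability of a transcript factorizes over the proxies, so the answers have the correct joint law.

Fix $x$ and $a$. The original prober, together with all proxies other than $a$, is a prober for inner source $a$. Its expected cost there is at least $c^a_{x_a}\mathbb P(a\text{ asks}\mid x)$. Summing over $a$ and averaging over $x$ shows that the original expected cost is at least that of the induced outer prober.

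Now answer the outer prober with the outer proxy. The result is a proxy for the composed source, with price $c$. ∎

### A.2 One node

**Lemma 6.** *Consider a Max node with $k$ children and pointer weights $w_1,\dots,w_k>0$ of sum $W$. If child $a$ has costs $w_ac$, the children's labels have price*
$$\Big(Wc_0,\ \ c_1\min_aw_a+\frac{c_0}W\sum_{a<b}w_aw_b\Big).$$
*For unit weights this is $\mathsf O_kc$. Symmetrically, a Min node with unit weights has price $\mathsf A_kc$.*

*Proof.* The proxy draws the pointer. When the child pointed to is read, it asks and answers $\sigma$. Elsewhere it answers $0$.

Renumber the children so that a given deterministic prober reads $1,\dots,s$ when all answers are $0$. Then $\mathbb P(\text{ask})=\sum_{a\le s}w_a/W$, which gives the first coordinate.

If $\sigma=1$, the expected cost is at least
$$\sum_{a\le s}\frac{w_a}W\Big(w_ac_1+c_0\sum_{b>a}w_b\Big).$$
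The inner sum decreases with $a$. Its $w$-weighted average over $a\le s$ is therefore at least its weighted average over all $a$, which is $W^{-1}\sum_{a<b}w_aw_b$. ∎

### A.3 Proof of Lemma 4

(i) Apply Lemmas 6 and 3 at every level. The composed proxy draws all pointers, answers according to $x^\sigma$, and asks exactly when $J$ is read. Its price is $f$. The runs on $x^0$ and $x^1$ coincide until that read.

(ii) For $d=1$, Lemma 6 gives the price $\mathsf O_{K-1}c$. This is at least $\frac12\mathsf Oc$ because $c_1\ge c_0/2$.

Assume the claim for $d$, and write $\zeta=\zeta_d\le1/2$ and $b=(\mathsf{AO})^{(d+1)/2}c$. In the tree of depth $d+2$, the first child of the root has price $(1-\zeta)b$. The other children have price $b$. By Lemmas 6 and 3, the root has price
$$\Big((K-\zeta)b_0,\ \ (1-\zeta)b_1+\frac{K-1}2\Big(1-\frac{\zeta}{K-\zeta}\Big)b_0\Big).$$

Compared with $\mathsf Ob$, the first coordinate loses a fraction $\zeta/K$. For the second, note that $\zeta/(K-\zeta)\le2\zeta/3$. Also $b_1\le4b_0$, since $b$ is the image of a positive vector under $\mathsf A$. The term $\frac{K-1}2b_0$ thus makes up at least $1/9$ of $(\mathsf Ob)_1$, and the fraction lost is at most $\frac{26}{27}\zeta=\zeta_{d+2}$. ∎

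## B Proof of Lemma 5

A *transcript* $\tau$ is a sequence of distinct coordinates $(v,\omega)$ with answers. Let $P_\sigma(\tau)$ be the probability that $z$ agrees with it, and let $n_v$ count its reads at leaf $v$. A read is a *repeat* if its leaf has been read before. Let $R$ be the number of repeats. Write $x\models\tau$ if every answer at every leaf $v$ equals $x_v$. Set
$$N=\lfloor1/(2\rho)\rfloor\ge1/(4\rho),\qquad s(\tau)=(1-R/N)_+.$$

**Step 1: a lower bound on $P_1$.** Fix $x^1$, and let $\kappa\le M_1$ be the number of leaves of $\mathcal C_1$ read in $\tau$. At most $\kappa+R$ of the coordinates read can be traps. Since $\rho\kappa\le\xi\le1/2$,
$$\big(1-\rho(\kappa+R)\big)_+\ge(1-\rho\kappa)(1-2\rho R)_+\ge(1-\rho\kappa)s(\tau).$$
By a union bound, none of them is a trap with probability at least $(1-\rho\kappa)s(\tau)$. On this event, $z$ agrees with $\tau$ if $x^1\models\tau$.

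Next, let $v\in\mathcal C_1$ have $n_v=1$. By the pairwise bound $\rho^2$, the coordinate read at $v$ is the only trap read with probability at least $\rho(1-\xi)s(\tau)$. On this event, $z$ agrees with $\tau$ if $x^1$ with its entry $v$ flipped does.

These events are disjoint. By (2), summing over $v\in\mathcal C_1$ is the same as averaging over $J$ and multiplying by $M_1$. Flipping $x^1$ at $J$ gives $x^0$, and $M_1\rho(1-\xi)=\theta$. Hence
$$P_1(\tau)\ge s(\tau)\Big(\mathbb E\big[(1-\rho\kappa)\mathbf 1\{x^1\models\tau\}\big]+\theta\,\mathbb P(x^0\models\tau,\ n_J=1)\Big).\tag{5}$$

**Step 2: the proxy.** Independently draw the pointers, a coin with heads probability $\theta$, and a uniform $U\in[N]$. Answer according to $x^0$ until one of the following reads is requested, and then ask:

- $E_1$: the first read at $J$, if the coin shows tails;
- $E_2$: the second read at $J$;
- $E_3$: the $U$-th repeat.

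The probability of giving all the answers in $\tau$ without asking is
$$\varphi(\tau)=s(\tau)\Big(\mathbb P(x^0\models\tau,\ n_J=0)+\theta\,\mathbb P(x^0\models\tau,\ n_J=1)\Big).$$
Clearly $\varphi\le P_0$. Moreover, (2) gives
$$\mathbb P(x^0\models\tau,\ n_J=0)=\mathbb P(x^1\models\tau,\ n_J=0)=\mathbb E\big[(1-\kappa/M_1)\mathbf 1\{x^1\models\tau\}\big].$$
Since $\rho\le1/M_1$, inequality (5) implies $\varphi\le P_1$.

Let $\tau b$ denote $\tau$ extended by the current read with answer $b$. Once it has asked, the proxy answers $b$ with probability
$$\frac{P_\sigma(\tau b)-\varphi(\tau b)}{P_\sigma(\tau)-\varphi(\tau0)-\varphi(\tau1)}.$$
The numerators are nonnegative and sum to the denominator. By induction on the length of $\tau$, the denominator is the probability of having produced $\tau$ and having asked by the current read. Thus $\tau b$ has total probability $P_\sigma(\tau b)$, as required.

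**Step 3: the probability of asking.** Fix a deterministic prober $\mathcal A$. Let $\mathcal A'$ be $\mathcal A$ halted just before its $U$-th repeat. Let $p$ be the probability that $\mathcal A'$, run on $x^0$, reads $J$. Under $P_\sigma$, split the expected cost of $\mathcal A$ into the cost $F_\sigma$ of first reads and the cost $W_\sigma$ of repeats.

By construction,
$$\mathbb P(E_1)=(1-\theta)p,\qquad\mathbb P(E_1\cup E_2)\le p.$$

The event $E_2$ requires heads, and requires that $\mathcal A$ read $J$ twice when run on $x^0$. Given $x^0$, that run is fixed and $J$ is uniform on $\mathcal C_0$. Each repeat in $\mathcal C_0$ costs $g_0$. Therefore
$$\mathbb P(E_2)\le\frac{\theta W_0}{M_0g_0}.$$

For $E_3$, fix the pointers and the coin. With the third rule disabled, let $r$ count the repeats requested up to and including the moment of asking or stopping. Then $E_3$ has conditional probability at most $\min(r,N)/N$. The actual interaction contains at least $\min(U,r)$ repeats, and $\mathbb E\min(U,r)\ge\min(r,N)/2$. Hence, for both values of $\sigma$,
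$$\mathbb P(E_3)\le\frac{2W_\sigma}{Ng_{\min}}\le\frac{8\rho W_\sigma}{g_{\min}}.$$

**Step 4: the cost.** Lemma 4(i), applied to the first reads of $\mathcal A'$, gives $F_0\ge f_0p$. Using (4) and $\theta\le\xi$,
$$\frac{f_0}{1-\theta}\,\mathbb P(\text{ask})\le f_0p+\frac{f_0}{1-\theta}\Big(\frac\theta{M_0g_0}+\frac{8\rho}{g_{\min}}\Big)W_0\le F_0+W_0.$$

For $\sigma=1$, inequality (5) gives $P_1(\tau)\ge(1-\xi)s(\tau)\mathbb P(x^1\models\tau)$. For $\tau$ in the decision tree of $\mathcal A$, the product $s(\tau)\mathbb P(x^1\models\tau)$ is the probability that $\mathcal A'$ reaches $\tau$ when run on $x^1$.

Sum this inequality over transcripts ending in a first read, weighting each by the cost of that read. Lemma 4(i) yields $F_1\ge(1-\xi)f_1p$. Using (4) again,
$$(1-\xi)f_1\,\mathbb P(\text{ask})\le(1-\xi)f_1p+\frac{8\rho f_1}{g_{\min}}W_1\le F_1+W_1.\qquad∎$$

## C Proof of Theorem 1

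**Step 1: one block.** Give non-escape leaves costs $c$ and escape leaves costs $Yc$. We claim that the leaves of a block have price $\mu c$.

In the lower tree of $(v,\omega)$, the non-escape leaves have hidden bit $z(v,\omega)$ and price $g$. The escape leaves all equal $y(v,\omega)$, so they have price $Yc$: the proxy asks at the first read. By Lemma 3, it is enough to consider the source $(z,y)$ with these costs.

Each upper leaf has at most one trap. For any $\omega'\ne\omega$, we therefore have
$$y(v,\omega)=\mathbf 1\{z(v,\omega)=0,\ z(v,\omega')=1\}.$$
A read of $y$ can thus be replaced by at most two reads of $z$. This does not increase the cost, because $2g_{\max}\le Yc_{\min}$. Lemma 5 now proves the claim.

**Step 2: many blocks.** Regard the payoffs of $G_k(\sigma,t)$ as a source with unit costs, identifying copies that differ only in irrelevant dice. We show that, for every $t\in\mathbb Z$, it has price
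$$\mu^kY^{-t}\,c/c_{\max}.\tag{6}$$

For $k=0$ and $t\ge0$, the price $(1,1)$ is valid and dominates (6). For $k=0$ and $t<0$, the payoff does not depend on $\sigma$. The proxy never asks, so every price is valid.

Suppose (6) holds for $k$. In $G_{k+1}(\sigma,t)$, subgames at non-escape leaves have price (6), and those at escape leaves have $Y$ times that price. Step 1 and Lemma 3 give (6) for $k+1$.

**Step 3: the root.** Choose $q'>q$ with $\mu Y^{-q'}>L^D$, and set $t=\lceil q'k\rceil$. Lemma 2 gives the first assertion of the theorem. For large $H$, both coordinates of (6) are at least
$$\frac{c_{\min}}{Yc_{\max}}\big(\mu Y^{-q'}\big)^k\ge L^H.$$
Apply Lemma 3 to the outer source $(\sigma,1-\sigma)$, whose proxy asks at the first read. The whole game then has price $(L^H,L^H)$.

Transitions are known, and each call reveals at most one payoff. A planner is therefore a prober whose cost is at most its number of calls.

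Run it against the proxy. If the proxy never asks, the output is independent of the uniform bit $\sigma$. The success probability is thus at most $\frac12+\frac12\mathbb P(\text{ask})$. Success probability $1-\delta$ forces $\mathbb P(\text{ask})\ge1-2\delta$, which proves the second assertion.

Finally, for fixed $\varepsilon<1$ and large $H$, the best root action is the only $\varepsilon$-optimal one. The bound on $\Lambda$ follows. ∎

## D Choice of Parameters

### D.1 Proof of Theorem 2

Fix $K$ and $B$, and let $i\to\infty$. Implied constants may depend on $K$ and $B$. By assumption, $\beta=\lambda/(B\sqrt K)<1$.

Let $j$ be the smallest positive odd integer with $\lambda^{2i}\beta^j\le2^{-i}$. Let $d$ be the smallest positive odd integer with $\zeta_d\le q$. Then $j$ and $d$ are $O(i)$, and
$$\xi\le\xi\big(\lambda/\sqrt K\big)^m\le\lambda^{2i}\beta^j\longrightarrow0.\tag{7}$$

Take
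$$c=\Big(\frac\lambda{1-\theta},\ (1-\xi)K\Big),\qquad g=(1-\zeta_d)\,\mathsf O(\mathsf{AO})^{(d-1)/2}c.$$
For large $i$, Lemma 4(ii) applies, and $f=(1-\zeta_d)(\mathsf{AO})^{D/2}c$. The entries of $g$ are of order $\lambda^d$, and those of $f$ are of order $\lambda^D$. Consequently $\log Y=O(i)$.

Both $M_0$ and $M_1$ are of order $K^{m/2}$. The left side of the second condition in (4) is therefore $O(\xi(\lambda/\sqrt K)^m)$. By (7), condition (4) holds for large $i$.

Since $c=u+\xi\big((\lambda,-K)+o(1)\big)$ and $D\to\infty$, equation (1) gives, in each coordinate,
$$(\mathsf{AO})^{D/2}c=\lambda^D\big(1+(\alpha+o(1))\xi\big)u,\qquad\alpha=\frac{\lambda^2-K}{\lambda^2+K}>0.$$
Our choice of $c$ makes $\mu=\min\{f_0/\lambda,\ f_1/K\}$. Using $\xi=K^iq$ and $\zeta_d\le q$, we obtain
$$\log\frac{\mu Y^{-q}}{\lambda^D}\ge q\Big((\alpha+o(1))K^i-O(i)\Big).$$
This is positive for large $i$. Fix such an $i$, and apply Theorem 1 with $\lambda<L<(\mu Y^{-q})^{1/D}$. Decrease $\eta$ if necessary so that $\lambda+\eta\le L$. ∎

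### D.2 Proof of Theorem 3

By monotonicity, we may take $B=\lceil K(K+42)/4\rceil$. Choose $i=j=d=1$. Then
$$m=1,\quad D=2,\quad M_0=1,\quad\rho=q=\frac1B,\quad\xi=\frac KB\le\frac4{K+42}.$$
Let $s=K^{-1/2}$ and $c=(1,2-s)$. Lemma 4(ii) allows $g=\mathsf O_{K-1}c$, so
$$g=\Big(K-1,\ \frac K2+1-s\Big),\qquad f=\Big(\frac{(K-1)(K+6-2s)}4,\ Kg_1\Big).$$

For large $K$, we have $f_{\max}/g_{\min}=K$. Condition (4) holds because
$$\xi+\frac{\xi f_0}{g_0}+8\rho K\le\xi\,\frac{K+42}4\le1.$$

Next, $\theta=4/K+O(K^{-2})$. The two terms defining $\mu$ are
$$\frac{f_0}{1-\theta}=\frac{K^2}4\Big(1+\frac{9+o(1)}K\Big),\qquad\frac{(1-\xi)f_1}{2-s}=\frac{K^2}4\Big(1+\frac s2+O(K^{-1})\Big).$$
The first is the smaller for large $K$. Also $Y=2(K-1)$, so $Y^{-q}=1-O(K^{-2}\log K)$.

Theorem 1 gives $\Lambda(K,B)\ge K/2+9/4-o(1)$. Expanding the formula for $\lambda_K$ gives $\lambda_K=K/2+3/2-o(1)$. ∎

## E Proof of Lemma 1

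In a deterministic Boolean tree, examine children recursively in random order and stop as soon as a node's value is decided. The maps $\mathsf O$ and $\mathsf A$ bound the expected cost. This procedure reads $O_K(\lambda^H)$ leaves in expectation, and each leaf is reached with at most $H$ calls.

(i) Estimate each leaf mean on first use, from $O(\varepsilon^{-2}\log(K^H/\delta))$ samples. We may regard these estimates as drawn in advance. With probability $1-\delta$, all of them are within $\varepsilon/4$ of the true means.

Thresholding commutes with maxima and minima. Bisection with the Boolean procedure therefore locates the empirical value of every root action within $\varepsilon/4$. The action with the best estimate is $\varepsilon$-optimal, so $\Lambda(K,1)\le\lambda$.

For the reverse inequality, place two upper trees with opposite labels under the first two root actions. Give them the largest odd depth below $H$. Then apply Lemma 4(i) and the argument of Step 3 in Appendix C.

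(ii) Lazily draw one independent outcome for each history and action, and evaluate the resulting deterministic tree. Root actions of value $0$ have sampled value $0$ almost surely.

Fix an optimal strategy for Max after the good action. Against any fixed sequence of Min's actions, the sampled play has the law of a real play. It therefore loses with probability at most $\delta K^{-H/2}$. There are at most $K^{H/2}$ such sequences, so the good action has sampled value $1$ with probability at least $1-\delta$. ∎
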